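# Differentially Private $\ell_1$ Kernel Density Estimation with Simultaneously Optimal Space, Time and Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the space, query time, preprocessing time and error of differentially private (DP) kernel density estimation with the $\ell_1$ kernel. The task is to publish a summary of $n$ private points $X\subset[0,R]^d$ from which $\sum_{x\in X}\|x-y\|_1$ can be estimated for any $y$. The $\epsilon$-DP tree of [Liu, Hu, Reneau, Song and Liu, 2024] occupies $O(nd)$ words and is built in $O(nd)$ time. It answers in $O(d\log n)$ time with additive error $O(\epsilon^{-1}Rd^{1.5}\log^{1.5}n)$.

With $\kappa=\min\{d,\epsilon n\}$, we give one $\epsilon$-DP data structure with

- space $O(\sqrt{\epsilon n\kappa}+\log d)$ **bits**,
- query time $O(\kappa)$,
- preprocessing time $O(\min\{nd,\epsilon^2n^2/\kappa\})$,
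- purely additive error $O(\epsilon^{-1}Rd\sqrt\kappa)$.

We prove a matching lower bound for each of the four quantities. Both sides extend to $(\epsilon,\delta)$-DP and to larger target errors.

The main ingredient is a nearly unbiased encoding of a one-dimensional average distance function. It has error $O(1/N)$, takes $O(\sqrt N)$ bits, and is evaluated in constant time. It also applies after privacy noise has destroyed the convexity of the function.

## 1 Introduction

We give a private data structure for sums of $\ell_1$ distances and show that none of its four costs can be lowered by more than a constant factor.

> **Problem 1 (DP $\ell_1$ KDE Query).** Given $X\in([0,R]^d)^n$, a DP procedure INIT publishes a bit string. Given that string and $y\in[0,R]^d$, a procedure QUERY outputs an estimate $A$ of $A'=\sum_{x\in X}\|x-y\|_1$.

The string itself is private, so it can be queried any number of times. Huang and Roth [HR14] gave an efficient solution whose error grows polynomially with $n$. Backurs, Lin, Mahabadi, Silwal and Tarnawski [BLM+24] made the additive error polylogarithmic in $n$ at the price of a $1+\alpha$ factor. They also proved an $\widetilde\Omega(Rd/\epsilon)$ lower bound. Liu, Hu, Reneau, Song and Liu [LHR+24] removed the $1+\alpha$ factor and shortened the query time. Their theorem is the best earlier result on Problem 1 that we know of.

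> **Definition 1.1 (Accuracy).** A data structure has *accuracy* $\eta$ if $\mathbb E|A-A'|\le\eta\cdot nRd$ for every $X$ and $y$. It has *uniform accuracy* $\eta$ if QUERY is deterministic and $\mathbb E\sup_y|A-A'|\le\eta\cdot nRd$ for every $X$.

> **Theorem 1.1 (Informal Version of Theorems 3.2 and 4.1).** Let $1/n\le\epsilon\le1$ and $\kappa=\min\{d,\epsilon n\}$. There is an $\epsilon$-DP data structure of $O(\sqrt{\epsilon n\kappa}+\log d)$ bits with these operations.
>
> - **INIT$(X,\epsilon)$** runs in $O(\min\{nd,\epsilon^2n^2/\kappa\})$ time.
> - **QUERY$(y)$** runs in $O(\kappa)$ time, and $\mathbb E|A-A'|=O(\epsilon^{-1}Rd\sqrt\kappa)$.
>
> No $\epsilon$-DP data structure has error of smaller order. Once $\epsilon n$ exceeds an absolute constant, no data structure with this error, private or not, has space, init time or query time of smaller order.

| Reference | Ratio | Error | Query time | Init time | Space |
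|---|---|---|---|---|---|
| [BLM+24] | $1+\alpha$ | $\alpha^{-0.5}\epsilon^{-1}Rd^{1.5}\log^{1.5}n$ | $\alpha^{-1}d\log^2n$ | $nd$ | $nd$ words |
| [LHR+24] | $1$ | $\epsilon^{-1}Rd^{1.5}\log^{1.5}n$ | $d\log n$ | $nd$ | $nd$ words |
| Theorem 1.1, $d\le\epsilon n$ | $1$ | $\epsilon^{-1}Rd^{1.5}$ | $d$ | $\min\{nd,\epsilon^2n^2/d\}$ | $\sqrt{\epsilon nd}$ bits |
| Theorem 1.1, $d\ge\epsilon n$ | $1$ | $Rd\sqrt{n/\epsilon}$ | $\epsilon n$ | $\epsilon n$ | $\epsilon n+\log d$ bits |

*Table 1: Bounds under $\epsilon$-DP, up to constants. The first row is as reported in [LHR+24]. The last two rows are tight.*

The formal theorems give the whole tradeoff. Under $(\epsilon,\delta)$-DP with $\delta\le\epsilon/3$, the best possible accuracy has order

$$\eta^*=\frac{\sqrt{\min\{d,\ \epsilon n,\ \ln(\epsilon/\delta)\}}}{\epsilon n}.$$

For every accuracy $\eta$ between $O(\eta^*)$ and a small constant, the optimal costs are

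$$\Theta\big(\min\{\eta^{-2},d^{3/4}\eta^{-1/2}\}+\log d\big)\text{ bits},\quad \Theta(\min\{d,\eta^{-2}\})\text{ query time},\quad \Theta(\min\{nd,\eta^{-2}\})\text{ init time}.$$

These are also the optimal costs without privacy. Privacy limits which accuracies are attainable, but it adds only a constant factor to the cost of attaining them. To our knowledge, the space bound for growing $d$ is new even in the non-private setting.

**Related Work.** Appendix A discusses earlier work and the origin of each tool we use.

**Organization.** Section 2 fixes the model, recalls the tree of [LHR+24], and outlines our approach. Section 3 builds and analyzes the data structure. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

**Notation.** By scaling, we take $R=1$. Throughout, $0<\epsilon\le1$, $\epsilon n\ge1$ and $0\le\delta\le\epsilon/3$. Put

$$\Lambda=\ln(\epsilon/\delta),\qquad \kappa=\min\{d,\epsilon n,\Lambda\}\ge1,\qquad \eta^*=\frac{\sqrt\kappa}{\epsilon n}\in[1/n,1],$$

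with $\Lambda=\infty$ when $\delta=0$. We estimate the normalized answer

$$F_X(y)=\frac{A'}{nd}=\frac1d\sum_{j=1}^d\phi_j(y_j),\qquad \phi_j(t)=\frac1n\sum_{x\in X}|x_j-t|.$$

Write $\mathbf e_x$ for the unit mass at $x$. For a finitely supported signed measure $\nu$ on $[0,1]$, let $\|\nu\|=\sum_x|\nu(x)|$ and $\Phi_\nu(y)=\sum_x\nu(x)|x-y|$. For a random variable $Z$, let $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$. All hidden constants are absolute.

**Model.** We use a word RAM with words of $\Theta(\log(2nd))$ bits. Arithmetic and floors on reals, and draws from uniform and Laplace distributions, take unit time. The problem parameters, and $O(1)$ integers determined by them, are known to both procedures.

*Space* is the length of the published bit string. This length is fixed by the parameters and includes all seeds and lookup tables. Time bounds are worst case.

A query outside the box reduces to its nearest point $y'$ in the box by adding $n\|y-y'\|_1$ to the answer. This takes $O(d)$ time and adds no error.

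### 2.1 Differential Privacy

> **Definition 2.1 ([DMNS06]).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for every event $E$, whenever $X'$ arises from $X$ by replacing one point. When $\delta=0$ we say $\epsilon$-DP.

We use three standard facts [DR14]. Adding independent $\mathsf{Laplace}(b)$ noise to a vector of $\ell_1$ sensitivity $s$ is $(s/b)$-DP. Pure privacy parameters add under composition. Post-processing preserves privacy.

If $X$ and $X'$ differ in $m$ points, iterating the definition gives

$$\Pr[\mathcal M(X)\in E]\le e^{m\epsilon}\Pr[\mathcal M(X')\in E]+\frac\delta\epsilon(e^{m\epsilon}-1).\tag{2.1}$$

Appendix C derives the following form of advanced composition from [BS16].

> **Lemma 2.1.** If $\delta>0$ and $k\epsilon_0^2\le\epsilon^2/(4\Lambda)$, then $k$ independent $\epsilon_0$-DP algorithms are jointly $(\epsilon,\delta)$-DP.

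### 2.2 [LHR+24]'s DP Data Structure: A Tree of Counts and Sums

In one dimension, $\sum_x|x-y|$ is determined by the number and the sum of the points on each side of $y$. The structure of [LHR+24] keeps a noisy count and a noisy sum for every dyadic interval down to length about $1/n$. It uses one such tree per coordinate.

- **Space and Init Time.** Each of the $d$ trees has $\Theta(n)$ nodes and reads all $n$ points.
- **Query Time.** A query visits every level of every tree.
- **Error.** The levels share the privacy budget equally and contribute equal noise. This causes the factor $\log^{1.5}n$.

### 2.3 High-Level Overview of Our DP Data Structure

Each $\phi_j$ is convex and Lipschitz, so $\Theta(\sqrt N)$ bits describe it to within $1/N$ [Bro76]. Storing every $\phi_j$ to within $\eta$ costs $d\eta^{-1/2}$ bits. If the errors are instead centered and uncorrelated, each may be as large as $\eta\sqrt d$, and the cost drops to $d^{3/4}\eta^{-1/2}$. Four ideas achieve this privately and quickly.

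- **Bias.** Chords lie above a convex function, so interpolation errors accumulate over coordinates. We store a randomized correction to each chord. It rounds the data and the query with the same random shift.
- **Query Time.** We use $\sqrt N$ equal cells and subdivide each one uniformly, in proportion to its mass. Two floor operations locate a query. The stored integers vary slowly, so they need $O(1)$ bits each on average and still allow constant-time access.
- **Noise.** The encoder accepts any signed measure of bounded total mass. We give most of the privacy budget to the coarsest levels, which keeps the error small, and to the finest levels, which keeps the mass bounded.
- **Init Time.** Each coordinate draws its own sample of points. When $d>\eta^{-2}$, we also sample the coordinates.

## 3 An Optimal Differentially Private Data Structure

Sections 3.1–3.5 treat values $x_1,\dots,x_n\in[0,1]$ and the function $\phi(y)=\frac1n\sum_j|x_j-y|$. Fix a power of two $M$ with $N:=M^2=2^L\le n$.

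### 3.1 Key Observations and New Data Structure for One Dimensional $\ell_1$ KDE Query

For integers $b,k\ge1$ and $u\in[0,1)$, let

$$\rho_{b,u}(x)=\frac{\lfloor bx+u\rfloor}{b},\qquad U_k=\Big\{0,\frac1k,\dots,\frac{k-1}k\Big\}.$$

The map $\rho_{b,u}$ sends $[0,1]$ into $\{0,1/b,\dots,1\}$ and moves each point by at most $1/b$.

> **Lemma 3.1 (Shared Rounding).** Let $u$ be uniform on $U_k$ and $\rho=\rho_{b,u}$. The expectations of $\rho(x)$, $\min\{\rho(x),\rho(y)\}$ and $|\rho(x)-\rho(y)|$ are within $1/(bk)$ of $x$, $\min\{x,y\}$ and $|x-y|$, respectively.

*Proof.* Hermite's identity $\sum_{j=0}^{k-1}\lfloor z+j/k\rfloor=\lfloor kz\rfloor$ gives
$$\mathbb E\rho(x)=\frac{\lfloor bkx\rfloor}{bk}\in\Big(x-\frac1{bk},\,x\Big].$$
The map $\rho$ is nondecreasing. So for $x\le y$, the other two variables equal $\rho(x)$ and $\rho(y)-\rho(x)$. ∎

Split $[0,1]$ into cells $C_i=[i/M,(i+1)/M)$ for $0\le i<M$, and put the point $1$ in the last cell. For $x\in C_i$, let $s_x=Mx-i\in[0,1]$.

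> **Lemma 3.2 (Chord and Correction).** Let $\pi$ be a finitely supported signed measure, $y\in C_i$ and $t=s_y$. Then
> $$\Phi_\pi(y)=(1-t)\,\Phi_\pi\Big(\frac iM\Big)+t\,\Phi_\pi\Big(\frac{i+1}M\Big)-\frac2M\sum_{x\in C_i}\pi(x)\big(\min\{s_x,t\}-s_xt\big).$$

*Proof.* By linearity, take $\pi=\mathbf e_x$. If $x\notin C_i$, then $y\mapsto|x-y|$ is affine on the closure of $C_i$. If $x\in C_i$, multiply by $M$ and use
$$|s-t|=(1-t)s+t(1-s)-2(\min\{s,t\}-st).\qquad∎$$

Define the *weight* of an integer sequence $0=z_0,z_1,\dots,z_p$ as
$$p+\sum_{i=1}^p|\Delta_i-\Delta_{i-1}|,\qquad\text{where }\Delta_0=0,\ \ \Delta_i=z_i-z_{i-1}.$$
The weight is at most $p+2\sum_i|\Delta_i|$.

> **Lemma 3.3 (Packed Sequences).** Given $W\ge2$, a sequence of weight at most $W$ can be encoded in $O(W)$ time into $O(W)$ bits. With words of $\Omega(\log W)$ bits, any $z_i$ can then be read in $O(1)$ time.

*Proof.* Consider a machine with state $(z,\Delta)$, initially $(0,0)$. It has four instructions: do nothing, increment $\Delta$, decrement $\Delta$, and *step*, which adds $\Delta$ to $z$.

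For $i=1,\dots,p$, write the $|\Delta_i-\Delta_{i-1}|$ required increments or decrements, followed by one step. Pad this program to length $W$. After the $i$-th step, the machine has $z=z_i$.

Cut the program into blocks of $\ell=\lceil\frac14\log_2W\rceil$ instructions, padding the last block. Any block acts by
$$(z,\Delta)\mapsto(z+\alpha\Delta+\beta,\ \Delta+\gamma)$$
for integers with $|\alpha|,|\gamma|\le\ell$ and $|\beta|\le\ell^2$. We store:

1. the program;
2. the state at the start of each block, using $O(\log W)$ bits per block;
3. the triple $(\alpha,\beta,\gamma)$ for each of the $4^\ell\le4\sqrt W$ possible blocks;
4. a select structure (Fact C.1) for the positions of the steps.

Each part takes $O(W)$ bits and $O(W)$ time. To read $z_i$, locate the $i$-th step and mask the later instructions of its block to "do nothing". Then apply the tabulated map to the state at the start of that block. ∎

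Next we describe the noise. For $0\le l<L$, let $\mathcal D_l$ consist of the $2^l$ dyadic intervals of length $2^{-l}$. For $I=[a,b]$ with midpoint $c$, put

$$\psi_I=\mathbf e_c-\tfrac12\mathbf e_a-\tfrac12\mathbf e_b,\qquad T_I(x)=\max\Big\{0,\ 1-\frac{2|x-c|}{|I|}\Big\}.$$

Direct calculation gives $\Phi_{\psi_I}=-\frac{|I|}2T_I$. At any point, at most one $T_I$ per level is nonzero. Finally, let $\theta_l=2^{\min\{l,L-l\}/2}$.

> **Algorithm 1: One-dimensional INIT**, with shifts $u,v\in[0,1)$.
>
> 1. Let $m=\min\{n,N^2\}$. If $m=n$, take all values as the sample. Otherwise draw $m$ values uniformly with replacement.
> 2. Round the sample by $\rho_{N,u}$. Let $\mu$ be the resulting empirical probability measure.
> 3. Draw independently $\xi_*\sim\mathsf{Laplace}(60/N)$ and $\xi_I\sim\mathsf{Laplace}(60\theta_l/N)$ for $I\in\mathcal D_l$, $0\le l<L$. Set
> $$\nu=\mu+\xi_*(\mathbf e_1-\mathbf e_0)+\sum_I\xi_I\psi_I.$$
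> 4. Let $h\ge0$ be the least integer with $2^h\ge\|\nu\|$. Set $\pi=2^{-h}\nu$.
> 5. For each cell, set $w_i=\sum_{x\in C_i}|\pi(x)|$ and $b_i=\lfloor Mw_i\rfloor+1$. For $q=0,\dots,b_i$, set
> $$r_i(q)=\sum_{x\in C_i}\pi(x)\Big(\min\Big\{\rho_{b_i,v}(s_x),\frac q{b_i}\Big\}-s_x\frac q{b_i}\Big).$$
> 6. Draw $\omega$ uniformly from $[0,1)$. Set $c_{i,q}=\lfloor Mr_i(q)+\omega\rfloor$. For $0\le i\le M$, set
> $$a_i=\lfloor N\Phi_\pi(i/M)+\omega\rfloor,\qquad o_i=\sum_{j<i}(b_j+1).$$
> 7. Output $h$ and $a_0$. Also output the sequences $(a_i-a_0)$, $(o_i)$ and $(c_{i,q})$, packed by Lemma 3.3. The entry $c_{i,q}$ has position $o_i+q$.

> **Algorithm 2: One-dimensional QUERY$(y)$**, with the same shifts.
>
> 1. Let $y'=\rho_{N,u}(y)$. Find the cell $C_i$ containing $y'$, and let $t=s_{y'}$.
> 2. Recover $b_i=o_{i+1}-o_i-1$. Let $q=\lfloor b_it+v\rfloor$.
> 3. Return $g(y)=\dfrac{2^h}N\big((1-t)a_i+ta_{i+1}-2c_{i,q}\big)$.

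### 3.2 Space and Time Complexity

> **Lemma 3.4 (Space).** Apart from $h$, the output of Algorithm 1 has $O(M)$ bits.

*Proof.* Since $\|\pi\|\le1$, we have $|a_0|\le N+1$ and
$$\sum_ib_i\le2M,\qquad \frac{w_i}{b_i}\le\frac1M.\tag{3.1}$$
We show that each of the three sequences has weight at most $11M$.

*The sequence $(a_i-a_0)$.* For fixed $x$, the successive differences of $i\mapsto N|x-i/M|$ are nondecreasing and lie in $[-M,M]$. For this real sequence, $\sum_i|\Delta_i-\Delta_{i-1}|\le3M$. The same bound holds for $N\Phi_\pi(i/M)$, because $\|\pi\|\le1$. Rounding moves each entry by at most $1$, so it adds at most $4M$. The weight is at most $8M$.

*The sequence $(o_i)$.* It increases from $0$ to at most $3M$. Its weight is at most $7M$.

*The sequence $(c_{i,q})$.* We have $r_i(0)=0$ and
$$r_i(q+1)-r_i(q)=\frac1{b_i}\sum_{x\in C_i}\pi(x)\Big(\mathbf 1\big[\rho_{b_i,v}(s_x)>q/b_i\big]-s_x\Big).\tag{3.2}$$
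By (3.1), this difference has absolute value at most $1/M$. Hence $c_{i,0}=0$ and $|c_{i,q+1}-c_{i,q}|\le1$. The jump from cell $i$ to the next cell is therefore at most $b_i$. The absolute differences sum to at most $4M$, and the length is at most $3M$. The weight is at most $11M$. ∎

> **Lemma 3.5 (Init and Query Time).** Algorithm 1 takes $O(m+h)$ time. Algorithm 2 takes $O(1)$ time.

*Proof.* Note that $m\ge N$. The measures are supported on $N+1$ grid points, and there are $N$ noise terms with at most three atoms each. So steps 1–4 take $O(m+h)$ time.

Prefix sums of $\pi(x)$ and $x\pi(x)$ give every $\Phi_\pi(i/M)$ in $O(N)$ total time. After bucketing each cell's atoms by $\rho_{b_i,v}(s_x)$, formula (3.2) gives every $r_i(q)$ in $O(N+\sum_ib_i)$ total time. Packing takes $O(M)$ time.

A query reads five packed entries and performs $O(1)$ arithmetic operations. ∎

### 3.3 Privacy Guarantees

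> **Lemma 3.6 (Differential Privacy).** For all fixed $u,v$, Algorithm 1 is $\frac N{2n}$-DP.

*Proof.* Steps 4–7 are post-processing, so it suffices to treat $\nu$.

**Privacy with Respect to the Sample.** Fix a grid point $x$. For $0\le l\le L$, let $P_l$ be the probability measure with mean $x$ on the endpoints of a dyadic interval of length $2^{-l}$ containing $x$. Then $P_0=(1-x)\mathbf e_0+x\mathbf e_1$ and $P_L=\mathbf e_x$. Also $P_{l+1}-P_l=\sum_{I\in\mathcal D_l}T_I(x)\psi_I$. Telescoping and averaging over $\mu$ gives

$$\mu=\mathbf e_0+\bar x(\mathbf e_1-\mathbf e_0)+\sum_I\tau_I\psi_I,\qquad \bar x=\sum_x\mu(x)x,\quad \tau_I=\sum_x\mu(x)T_I(x).$$

Thus $\nu$ is a function of $\bar x+\xi_*$ and the numbers $\tau_I+\xi_I$.

Replacing one sample value changes $\bar x$ by at most $1/m$. It changes each vector $(\tau_I)_{I\in\mathcal D_l}$ by at most $2/m$ in $\ell_1$. Moreover, $\sum_l\theta_l^{-1}\le2/(1-2^{-1/2})<7$. The privacy parameter with respect to the sample is therefore at most
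$$\epsilon_1:=\frac N{60m}(1+2\cdot7)=\frac N{4m}\le\frac14.$$
This settles the case $m=n$.

**Amplification by Sampling.** Suppose $m<n$, and let $X,X'$ differ only in their first value. Switch the $m$ draws from $X$ to $X'$ one at a time.

Fix an event, and let $Q(x)$ be its probability when the draw being switched equals $x$. By the first part, $\sup Q\le e^{\epsilon_1}\inf Q$. Hence
$$\frac1n\sum_jQ(x_j)-\frac1n\sum_jQ(x_j')=\frac{Q(x_1)-Q(x_1')}n\le\frac{e^{\epsilon_1}-1}n\inf Q\le\frac{2\epsilon_1}n\cdot\frac1n\sum_jQ(x'_j).$$
Each switch costs a factor of at most $e^{2\epsilon_1/n}$. The total factor is $e^{2m\epsilon_1/n}=e^{N/(2n)}$. ∎

### 3.4 Error Guarantee

> **Lemma 3.7 (Error Guarantee).**
>
> (a) For all fixed $u,v$, we have $\|2^h\|_{L^2}=O(1)$ and $\big\|\sup_y|g(y)-\phi(y)|\big\|_{L^2}=O(1/N)$.
>
> (b) If $u,v$ are independent and uniform on $U_k$, then $|\mathbb Eg(y)-\phi(y)|=O(1/(kN))$ for every $y$.

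*Proof.* We first bound the mass. We have $\|\nu\|\le1+2|\xi_*|+2\sum_I|\xi_I|$ and $2^h\le1+2\|\nu\|$. Using $\theta_l\le2^{(L-l)/2}$,
$$\|2^h\|_{L^2}\le O(1)+O\Big(\frac1N\sum_{l<L}2^l\,2^{(L-l)/2}\Big)=O(1).$$

The error has four parts. We bound the size and the bias of each.

**Part I: Sampling.** This part vanishes if $m=n$. Otherwise it has mean zero. Let $G$ and $\widehat G$ be the distribution functions of the data and the sample. Since $\phi(y)=\int_0^yG+\int_y^1(1-G)$, the error is at most $\int_0^1|\widehat G-G|$ for all $y$. The $L^2$ norm of this bound is at most $1/(2\sqrt m)=1/(2N)$.

**Part II: Rounding to the Grid.** Passing to $\Phi_\mu(y')$ changes each distance by at most $2/N$. By Lemma 3.1, the bias is at most $1/(kN)$.

**Part III: Noise.** We have
$$\Phi_\nu(y')-\Phi_\mu(y')=\xi_*(1-2y')-\sum_I\xi_I\frac{|I|}2T_I(y').$$
This has mean zero. For all $y'$, its absolute value is at most $|\xi_*|+\sum_l2^{-l}\max_{I\in\mathcal D_l}|\xi_I|$. Using $\theta_l\le2^{l/2}$,
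$$\Big\|\max_{I\in\mathcal D_l}|\xi_I|\Big\|_{L^2}\le\Big(\sum_{I\in\mathcal D_l}\mathbb E\xi_I^4\Big)^{1/4}=O(2^{3l/4}/N).$$
The sum over levels is therefore geometric, and its $L^2$ norm is $O(1/N)$.

**Part IV: Encoding.** Condition on $u$ and $\nu$. This fixes $y',i,t,h,b_i$ and leaves the distribution of $(v,\omega)$ unchanged. With $\rho=\rho_{b_i,v}$, we have $q/b_i=\rho(t)$, so
$$r_i(q)=\sum_{x\in C_i}\pi(x)\big(\min\{\rho(s_x),\rho(t)\}-s_x\rho(t)\big).$$
This differs from the sum in Lemma 3.2 by at most $2w_i/b_i\le2/M$. By Lemma 3.1, its expectation differs from that sum by at most $2/(kM)$.

Each rounding by $\omega$ is unbiased and moves its argument by at most $1$. Lemma 3.2 now gives, for all $y$,
$$|g(y)-\Phi_\nu(y')|\le2^h\Big(\frac3N+\frac2M\cdot\frac2M\Big)=\frac{7\cdot2^h}N.$$
The conditional bias is at most $4\cdot2^h/(kN)$.

Adding the four parts and using $\|2^h\|_{L^2}=O(1)$ proves both claims. ∎

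### 3.5 One Dimensional Differentially Private Data Structure

> **Theorem 3.1 (1-Dimensional $\ell_1$ DP KDE Query).** Let $N\le n$ be a power of four, and let the public shifts $u,v$ be independent and uniform on $U_k$. Algorithms 1 and 2 form an $\frac N{2n}$-DP data structure. It consists of $O(\sqrt N)$ bits and an integer $h\ge0$ with $\mathbb E[2^h\mid u,v]\le2^{C_0}$, where $C_0$ is an absolute constant.
>
> - **INIT** takes $O(\min\{n,N^2\}+h)$ time.
> - **QUERY** takes $O(1)$ time. Its answer has bias $O(1/(kN))$, and $\mathbb E\sup_y|g(y)-\phi(y)|^2=O(N^{-2})$.

*Proof.* Space and time follow from Lemmas 3.4 and 3.5, and privacy from Lemma 3.6. Lemma 3.7 bounds $h$ and the error. ∎

**Remark 3.1 (Comparing with Prior Work).** Take $N=\Theta(\epsilon n)$. Relative to the one-dimensional theorem of [LHR+24], the space falls from $O(n)$ words to $O(\sqrt{\epsilon n})$ bits. The query time becomes constant, and the factor $\log^{1.5}n$ leaves the error.

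### 3.6 High Dimensional $\ell_1$ Distance Query

Fix a target $\eta\in[\eta^*,1]$. We may assume that $d$ is a power of two. Otherwise, append virtual zero coordinates and, if needed, raise $\eta$ to the new $\eta^*$. This changes $d$ and $\eta$ by factors of at most two.

Let $k$ be the largest power of two with $k\le\min\{d,\eta^{-2}\}$. Let $N=M^2$ be the largest power of four with $N\le1/(\eta\sqrt k)$. Then
$$\frac1{4\eta}<N\sqrt k\le\frac1\eta\le n.\tag{3.3}$$
Put $H=\lceil C_0k+\log_2(1/\eta)\rceil$. By (3.3), $H=O(kM)$.

> **Algorithm 3: High-dimensional data structure.**
>
> **INIT.**
> 1. Using three independent hash functions from Fact C.2, generate pairwise independent triples $(J_i,u_i,v_i)$ for $i\in[k]$. Each is uniform on $[d]\times U_k\times U_k$. If $k=d$, use $J_i=i$ instead. Store the seeds.
> 2. For each $i$, run Algorithm 1 on coordinate $J_i$, with shifts $u_i,v_i$ and fresh private randomness. Call its exponent $h_i$ and its answer function $g_i$.
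> 3. As soon as $\sum_ih_i$ is found to exceed $H$, stop and publish only a failure flag. Otherwise, pack $(0,h_1,\dots,h_k)$ by Lemma 3.3. Store the remaining outputs in $k$ slots of equal length $O(M)$.
>
> **QUERY$(y)$.** On failure, return $0$. Otherwise, clip $\frac1k\sum_ig_i(y_{J_i})$ to $[0,1]$ and return $nd$ times the result.

> **Lemma 3.8 (Differential Privacy).** Algorithm 3 is $(\epsilon,\delta)$-DP.

*Proof.* Fix the seeds, which do not depend on $X$. The output is a function of $k$ independent $\epsilon_0$-DP algorithms, where $\epsilon_0=N/(2n)$. By (3.3) and $\eta\ge\eta^*$,
$$k\epsilon_0^2\le\frac1{4n^2\eta^2}\le\frac{\epsilon^2}{4\kappa}.$$
If $\kappa=\Lambda$, apply Lemma 2.1. If $\kappa=d$, then $k\le\kappa$. If $\kappa=\epsilon n$, then $k\le(\eta^*)^{-2}=\kappa$. In the last two cases, $k\epsilon_0\le\epsilon/2$, so basic composition suffices. ∎

> **Lemma 3.9 (Error Guarantee).** Algorithm 3 has accuracy $O(\eta)$ and uniform accuracy $O(\min\{1,\eta\sqrt d\})$.

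*Proof.* Given the seeds, the $h_i$ are independent, so $\mathbb E\,2^{\sum_ih_i}\le2^{C_0k}$. By Markov's inequality, failure has probability at most $\eta$. It therefore adds at most $\eta$ to either error. We may now analyze the algorithm without the stopping rule. Clipping never increases the error.

Fix $y$, and let $D_i=g_i(y_{J_i})-\phi_{J_i}(y_{J_i})$. This variable depends only on the $i$-th triple and the private randomness of run $i$. So the $D_i$ are pairwise independent. Applying Theorem 3.1 conditionally on $J_i$, and then (3.3), gives
$$\mathbb E\Big(\frac1k\sum_iD_i\Big)^2\le\frac1{k^2}\sum_i\mathbb ED_i^2+\max_i(\mathbb ED_i)^2=O\Big(\frac1{kN^2}\Big)=O(\eta^2).$$

If $k=d$, the average $\frac1k\sum_i\phi_{J_i}(y_{J_i})$ equals $F_X(y)$. If $k<d$, then $k>\eta^{-2}/2$. In that case the average has mean $F_X(y)$ and variance at most $1/(4k)\le\eta^2/2$. This proves the first claim.

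For the second claim, suppose $k=d$. The triangle inequality and Theorem 3.1 bound the expected supremum by $O(1/N)=O(\eta\sqrt d)$. If $k<d$, then $\eta\sqrt d>1$. In both cases, clipping keeps the normalized error at most $1$. ∎

> **Theorem 3.2 ($d$-Dimensional $\ell_1$ DP KDE Query).** Let $\eta\in[\eta^*,1]$ and $K=\min\{d,\eta^{-2}\}$. There is an $(\epsilon,\delta)$-DP data structure of $O(K^{3/4}\eta^{-1/2}+\log d)$ bits with these operations.
>
> - **INIT** takes $O(\min\{nd,\eta^{-2}\})$ time.
> - **QUERY** is deterministic and takes $O(K)$ time. It satisfies $\mathbb E|A-A'|=O(\eta\,nRd)$ for every $X$ and $y$.
>
> Its uniform accuracy is $O(\min\{1,\eta\sqrt d\})$.

*Proof.* Privacy is Lemma 3.8, and accuracy is Lemma 3.9.

The seeds take $O(\log(2d))$ bits. The sequence of exponents has weight at most $k+4H=O(kM)$. The slots take $O(kM)$ bits, and $kM\le k^{3/4}\eta^{-1/2}$ by (3.3).

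INIT takes $O(k\min\{n,N^2\}+H)=O(\min\{nd,\eta^{-2}\})$ time. QUERY spends $O(1)$ time on each $i\in[k]$. ∎

Taking $\delta=0$ and $\eta=\eta^*$ gives $K=\kappa$ and the upper bounds of Theorem 1.1. The same structure then has expected error $O(Rd^2/\epsilon)$ at its worst query, which covers adaptively chosen queries.

## 4 Matching Lower Bounds

> **Theorem 4.1 (Optimality).** Consider any data structure for Problem 1 with accuracy $\eta$. Its QUERY procedure may be randomized.
>
> (a) If it is $(\epsilon,\delta)$-DP, then $\eta=\Omega(\eta^*)$. If it also has uniform accuracy $\eta$, then $\eta=\Omega(\kappa/(\epsilon n))$.
>
> Now suppose $1/n\le\eta\le1/400$, and let $K=\min\{d,\eta^{-2}\}$. The following hold without any privacy assumption.
>
> (b) The space is $\Omega(K^{3/4}\eta^{-1/2}+\log d)$ bits.
>
> (c) INIT reads $\Omega(\min\{nd,\eta^{-2}\})$ entries of $X$, and QUERY reads $\Omega(K)$ entries of $y$, in the worst case.

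For $\delta=0$, part (a) shows that the structure of Theorem 1.1 has optimal uniform accuracy as well.

In the proofs, answers are normalized and clipped to $[0,1]$. Given $k\le d$, we form $k$ blocks of $\lfloor d/k\rfloor$ coordinates. Leftover coordinates are zero in all points and queries. Each block is a fraction $\gamma\ge1/(2k)$ of the coordinates.

> **Lemma 4.1 (Decoding).** Fix queries $y(\sigma)$ for $\sigma\in\{\pm1\}^k$. One can compute $\widehat p\in\mathbb R^k$ from the published string with the following property. Whenever $F_X(y(\sigma))=p_0+\langle\sigma,p\rangle$ for all $\sigma$, we have $\mathbb E\|\widehat p-p\|_2\le3\eta$. Under uniform accuracy $\eta$, one can instead ensure $\mathbb E\|\widehat p-p\|_1\le2\eta$.

*Proof.* Let $B(\sigma)$ be the expected answer to $y(\sigma)$ given the string. Choose $(\widehat p_0,\widehat p)$ to minimize $\mathbb E_\sigma|B(\sigma)-\widehat p_0-\langle\sigma,\widehat p\rangle|$, with $\sigma$ uniform. By minimality and the triangle inequality,
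$$\mathbb E_\sigma|\widehat p_0-p_0+\langle\sigma,\widehat p-p\rangle|\le2\,\mathbb E_\sigma|B(\sigma)-F_X(y(\sigma))|.$$
By Jensen's inequality, the right side has expectation at most $2\eta$. Pairing $\sigma$ with $-\sigma$ shows that the left side is at least $\mathbb E_\sigma|\langle\sigma,\widehat p-p\rangle|$. By Fact C.3, this is at least $\|\widehat p-p\|_2/\sqrt2$.

For the last claim, replace $\mathbb E_\sigma$ by $\max_\sigma$ throughout. The left side is then at least $\|\widehat p-p\|_1$. ∎

### 4.1 Error

*Proof of Theorem 4.1(a).* Let $X_0$ have all block entries equal to $1/2$. For $z\in\{\pm1\}^k$, let $y(z)$ equal $(1+z_i)/2$ on block $i$. Obtain $X_z$ from $X_0$ by replacing the first $m$ points with $y(z)$. Then
$$F_{X_z}(y(\sigma))=p_0-\beta\langle\sigma,z\rangle,\qquad \beta=\frac{\gamma m}{2n}\ge\frac m{4kn}.$$

Estimate $z$ by the signs of $-\widehat p$. A wrong sign forces $|\widehat p_i-p_i|\ge\beta$. Say that decoding *fails* if more than $k/8$ signs are wrong. By Lemma 4.1 and Markov's inequality, the largest failure probability $\tau$ over all $z$ satisfies
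$$\tau\le\frac{3\eta}{\beta\sqrt{k/8}}\le\frac{34\,\eta n\sqrt k}m.\tag{4.1}$$
Under uniform accuracy, we get instead
$$\tau\le\frac{2\eta}{\beta k/8}\le\frac{64\,\eta n}m.\tag{4.2}$$

**Case $\kappa\ge32$.** Take $k=\lfloor\kappa\rfloor$ and $m=\lfloor k/(8\epsilon)\rfloor$. Then $k/(16\epsilon)\le m\le n$. On input $X_0$, the decoded vector does not depend on $z$. By Hoeffding's inequality, it is within Hamming distance $k/8$ of a uniform $z$ with probability at most $e^{-k/4}$. Average (2.1) over $z$, and use $\delta/\epsilon\le e^{-k}$:
$$1-\tau\le e^{k/8}(e^{-k/4}+e^{-k})<\frac12.$$

**Case $\kappa<32$.** Take $k=1$ and $m=\lfloor1/\epsilon\rfloor$. Then $1/(2\epsilon)\le m\le n$. Applying (2.1) to $X_{+1}$ and $X_{-1}$ gives $1-\tau\le e\tau+(e-1)/3$. Hence $\tau>1/10$.

In both cases, $\tau>1/10$, $k=\Theta(\kappa)$ and $m=\Theta(\kappa/\epsilon)$. Substituting into (4.1) and (4.2) gives the two claims. ∎

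### 4.2 Space

*Proof of Theorem 4.1(b).* Let $S$ be the space. We prove the two terms separately.

**The Main Term.** Put
$$\bar\eta=400\eta,\qquad k=\min\{d,\lfloor\bar\eta^{-2}\rfloor\},\qquad M=\big\lfloor(\bar\eta\sqrt k)^{-1/2}\big\rfloor\ge1,\qquad r=\Big\lfloor\frac n{2M}\Big\rfloor.$$
Since $\eta\ge1/n$, we have $M\le\sqrt n/20$. Therefore $r\ge n/(4M)$.

Split $[0,1]$ into $M$ equal cells. We encode $z\in\{0,1\}^{k\times M}$ as follows. Every coordinate in block $i$ devotes $2r$ of its $n$ entries to cell $j$.

- If $z_{ij}=0$, these entries all equal the midpoint of the cell.
- If $z_{ij}=1$, they are split equally between its two endpoints.

All remaining entries are $0$.

Changing $z_{ij}$ from $0$ to $1$ raises that coordinate's function $\phi$ by $r/(nM)$ at the midpoint of cell $j$. It preserves the number and the sum of these entries, so it has no effect outside the interior of the cell.

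Fix $j$. On block $i$, let $y(\sigma)$ equal the midpoint of cell $j$ if $\sigma_i=1$, and $0$ otherwise. Then $F_X(y(\sigma))=p_0+\langle\sigma,p\rangle$, where $p_i$ is a number independent of $z$ plus $\beta z_{ij}$, and
$$\beta=\frac{\gamma r}{2nM}\ge\frac1{16kM^2}.$$

Decode $z_{ij}$ by choosing the candidate value of $p_i$ nearer to $\widehat p_i$. A mistake forces $|\widehat p_i-p_i|\ge\beta/2$. By Lemma 4.1, the expected number of mistakes for this $j$ is at most
$$\frac2\beta\,\mathbb E\|\widehat p-p\|_1\le\frac2\beta\cdot3\eta\sqrt k\le96\,\eta k^{3/2}M^2<\frac k4.$$

Do this for every $j$, and take $z$ uniform. The string determines the $kM$ independent bits with average error probability below $1/4$. Fano's inequality and concavity of the binary entropy $H_2$ give
$$S\ge(1-H_2(1/4))\,kM=\Omega(K^{3/4}\eta^{-1/2}).$$

**The Logarithmic Term.** By greedy selection and Hoeffding's inequality, there are at least $e^{d/8}$ points of $\{0,1\}^d$ at pairwise Hamming distance at least $d/4$. For each such $x$, let $P_x$ be the distribution of the string when the dataset is $n$ copies of $x$.

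The query $x$ has true answer $0$ on this dataset, and at least $1/4$ on each of the others. Thresholding the answer at $1/8$ errs with probability at most $8\eta\le1/50$. So the $P_x$ are at pairwise $\ell_1$ distance more than $1$.

They lie in the unit $\ell_1$ ball of $\mathbb R^{2^S}$. Comparing volumes gives $e^{d/8}\le3^{2^S}$, and hence $S\ge\log_2d-4$. Together with the main term, this proves (b). ∎

### 4.3 Init and Query Time

*Proof of Theorem 4.1(c).* We first recall the standard sampling bound. Suppose an algorithm reads at most $T$ of $D$ bits and estimates their mean with expected error $\eta\le1/400$. We claim that $T=\Omega(\min\{D,\eta^{-2}\})$.

Let $\zeta=4\eta+2/\sqrt D$. If $\zeta>1/4$, then $D<70$, and the trivial bound $T\ge1$ suffices.

Otherwise, draw the bits independently, either all with mean $\frac12+\zeta$ or all with mean $\frac12-\zeta$. In expectation, the output is within $\eta+1/(2\sqrt D)=\zeta/4$ of that mean. So it identifies the case with probability at least $3/4$.

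By Pinsker's inequality, the two distributions of the transcript have Kullback–Leibler divergence at least $1/2$. By the chain rule, each newly read bit contributes at most $4\zeta^2/(\frac14-\zeta^2)\le22\zeta^2$. Thus $T\ge1/(44\zeta^2)$, which proves the claim.

For $X\in\{0,1\}^{n\times d}$, the value $F_X(0)$ is the mean of the $nd$ entries of $X$, and only INIT reads them. For the all-zero dataset and $y\in\{0,1\}^d$, the value $F_X(y)$ is the mean of the $d$ entries of $y$, and only QUERY reads them. Apply the claim with $D=nd$ and with $D=d$. ∎

## 5 Concluding Remarks

Theorems 3.2 and 4.1 determine the additive error, space, init time and query time of Problem 1 up to constant factors, under pure and approximate privacy. A single data structure attains all four bounds. Compared with [LHR+24], it is polynomially smaller and has no logarithmic factors in its error or query time. When $d$ is polynomially larger than $\epsilon n$, all four improvements are polynomial.

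# Appendix

## A Related Work

**Private Distance Queries.** The closest results are [HR14, BLM+24, LHR+24], all of which split the problem by coordinates. Huang and Roth already use convexity to approximate each coordinate with few linear pieces. Under pure DP they obtain uniform accuracy $\widetilde O(d^{7/3}(\epsilon n)^{-2/3})$ with high probability. Our expected bound is $O(d/(\epsilon n))$. Balancing the number of sampled coordinates against the noise parallels the choice of the number of random features in private KDE [CS21, WNM23].

**Non-Private Sketches.** The exponent $1/2$ for $d=1$ is known. It follows from Bronshtein's entropy bound for convex functions [Bro76]. Andoni, Burns, Li, Mahabadi and Woodruff [ABL+20] prove a $\Theta(\eta^{-1/2})$ bound for sketching the one-dimensional hinge loss. Their sketch groups points by both width and mass, an idea that our subdivided cells also use. Our encoding adds near-unbiasedness, constant-time access at the optimal number of bits, and tolerance of signed measures.

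**Privacy Tools.** Laplace noise in a wavelet basis appears in [XWG10], and in the Faber–Schauder basis of tent functions in [BSV24]. Geometric privacy budgets across levels appear in [CPS+12]. We use a two-sided budget so that the noisy measure remains compressible. Amplification by sampling goes back to [KLN+11], and [CSOK23] applies it coordinate by coordinate.

**Other Tools.** Lemma 3.3 uses the standard blocking and table-lookup method of succinct data structures [Cla96, Mun96]. Randomly shifted grids are also standard. Section 4.1 is a packing argument in the style of [HT10], combined with $\ell_1$ decoding as in [DMT07]. See [SU16] for the role of $\log(1/\delta)$ in lower bounds for marginals. The $\log d$ term is the classical private-coin bound for equality [KN97]. The sampling bound in Section 4.3 is classical as well [CEG95].

## B Limitations and Future Work

**Limitations.** Our optimality statements concern worst-case, purely additive error for the $\ell_1$ kernel. Space counts the published string, not the working memory of INIT. The noise is sampled with exact real arithmetic, as in [LHR+24]. We have not optimized constants or run experiments.

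**Future Work.** It would be useful to know the optimal number of bits for other kernels, and whether the encoding can support fast updates.

## C Basic Facts

**Fact C.1 (Select [Cla96, Mun96]).** A bit vector of length $W$ can be preprocessed in $O(W)$ time into $O(W)$ bits. With words of $\Omega(\log W)$ bits, the position of its $i$-th one can then be found in $O(1)$ time.

**Fact C.2 (Pairwise Independence [Die96]).** Let $p,q\ge0$ be integers, and let $\alpha,\beta$ be independent and uniform on $\{0,\dots,2^{p+q}-1\}$. The values $\lfloor((\alpha i+\beta)\bmod2^{p+q})/2^p\rfloor$, for $0\le i<2^p$, are pairwise independent and uniform on $\{0,\dots,2^q-1\}$.

**Fact C.3 (Khintchine's Inequality [Sza76]).** For uniform $\sigma\in\{\pm1\}^k$ and any $p\in\mathbb R^k$, we have $\mathbb E|\langle\sigma,p\rangle|\ge\|p\|_2/\sqrt2$.

**Fact C.4 (Concentrated Privacy [BS16]).** Let $P,Q$ be the joint output distributions of $k$ independent $\epsilon_0$-DP algorithms on neighboring datasets, and let $Z=\ln(dP/dQ)$. Then $\mathbb E_Pe^{\lambda Z}\le\exp(\lambda(\lambda+1)k\epsilon_0^2/2)$ for all $\lambda>0$.

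*Proof of Lemma 2.1.* Take $\lambda=2\Lambda/\epsilon\ge1$. By Fact C.4, $\mathbb E_Pe^{\lambda Z}\le e^{\lambda^2k\epsilon_0^2}\le e^\Lambda$. For any event $E$,
$$P(E)-e^\epsilon Q(E)\le\mathbb E_P(1-e^{\epsilon-Z})_+\le\mathbb E_P(Z-\epsilon)_+\le\frac1\lambda\mathbb E_Pe^{\lambda(Z-\epsilon)}\le\frac\epsilon{2\Lambda}e^{-\Lambda}\le\delta.\qquad∎$$

## References

- [ABL+20] A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.
- [BLM+24] A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. ICLR 2024. arXiv:2403.08917.
- [Bro76] E. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J., 1976.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BSV24] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. Probab. Theory Related Fields, 2024.
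- [CEG95] R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. Inform. Process. Lett., 1995.
- [Cla96] D. Clark. Compact Pat Trees. PhD thesis, University of Waterloo, 1996.
- [CPS+12] G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, T. Yu. Differentially private spatial decompositions. ICDE 2012.
- [CS21] B. Coleman, A. Shrivastava. A one-pass distributed and private sketch for kernel sums with applications to machine learning at scale. CCS 2021.
- [CSOK23] W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression. NeurIPS 2023.
- [Die96] M. Dietzfelbinger. Universal hashing and k-wise independent random variables via integer arithmetic without primes. STACS 1996.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DMT07] C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. STOC 2007.
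- [DR14] C. Dwork, A. Roth. The Algorithmic Foundations of Differential Privacy. 2014.
- [HR14] Z. Huang, A. Roth. Exploiting metric structure for efficient private query release. SODA 2014. arXiv:1211.7302.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KLN+11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- [KN97] E. Kushilevitz, N. Nisan. Communication Complexity. Cambridge University Press, 1997.
- [LHR+24] E. Liu, J. Y.-C. Hu, A. Reneau, Z. Song, H. Liu. Differentially private kernel density estimation. arXiv:2409.01688, 2024.
- [Mun96] J. I. Munro. Tables. FSTTCS 1996.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- [Sza76] S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.
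- [WNM23] T. Wagner, Y. Naamad, N. Mishra. Fast private kernel density estimation via locality sensitive quantization. ICML 2023.
- [XWG10] X. Xiao, G. Wang, J. Gehrke. Differential privacy via wavelet transforms. ICDE 2010.
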